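# The Exact Worth of a Source Task in Linear Binary Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many target samples can a source task replace? We answer this question in the minimax model of Mousavi Kalan, Soltanolkotabi and Avestimehr, which has logistic labels, Gaussian features and an angular transfer distance of at most $\Delta$. As the target sample grows, the number of target samples replaced converges, and we identify the limit as a least Fisher information. With unlimited source data, it is proportional to the dimension for $\Delta<1/2$, about $19.4$ in every dimension at $\Delta=1/2$, and exponentially small beyond. One source sample is worthless once $\Delta\ge1/2$, whereas two have positive worth for every $\Delta<1$. We also treat noiseless labels, where the model is not regular. There, even unlimited source data at a fixed positive distance replace only $\Theta(1/n_T)$ of one target sample, where $n_T$ is the target sample size. Finally, we characterize the gains attainable when the distance is unknown, and we bound the minimax risk at all sample sizes in terms of the same limit.**

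## I. Introduction

Transfer learning is used to save target labels. A natural unit for its benefit is therefore the number of additional target samples that would lower the risk as much as the source data do.

Mousavi Kalan, Soltanolkotabi and Avestimehr [1] introduced a minimax framework for transfer between two linear classifiers, in which both the loss and the transfer distance are angles. At very small distances their lower bound counts a source sample as a target sample. At large distances it involves neither the source sample size nor the distance. The threshold for a large distance tends to zero as the target sample grows, so every fixed positive distance is eventually large. Is the source then worth nothing, or ten target samples, or a thousand? At what distance does it become useless? Does label noise matter?

Bounds that hold up to constant factors cannot decide these questions, because they do not distinguish $n_T$ samples from $n_T+1000$. In this paper we compare minimax risks at the resolution of a single sample. The main step is an expansion of the gain obtained by slightly moving the posterior median of the target parameter. It uses rotational symmetry and coarse bounds on the posterior, and needs no normal approximation. It therefore also applies to noiseless labels, for which the posterior is uniform on a random polytope.

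## II. Prior Works

Minimax bounds for transfer learning are mostly stated up to constants [1]–[4]. The closest recent result is due to Chen and Feng [5]. For a class of tilted linear boundaries in fixed dimension, they obtain the excess risk rate $[n_T+s^2/(n_S^{-1}+\tau^2)]^{-1}$, where $s$ and $\tau$ are the aligned strength and the tilt of the source. Our Theorem 2(a) has the same algebraic form. Their rate, however, does not determine the additive contribution of a fixed source, or whether it is positive. Zhang et al. [6] give finite-sample minimax bounds for linear regression. Dhifallah and Lu [7] compute the high-dimensional errors of particular transfer algorithms for perceptrons.

Measuring a risk difference in samples is the idea of deficiency, due to Hodges and Lehmann [8]. Levit [9] and Bickel [10] showed that, in regular models, restricting the parameter to a *known* set changes the minimax risk by a second-order term given by a Dirichlet eigenvalue. This theory is related to Schrödinger operators in [11] and developed on manifolds in [12]. With noisy labels and infinitely many source samples, our eigenvalue formula is the one this theory predicts. To our knowledge, the results for a finite sample from an adversarial source, the thresholds that follow from them, and the expansion for noiseless labels are new.

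We borrow several classical devices. The operator $\mathcal L$ below comes from Brown [13] and Stein [14], and the variational treatment of least Fisher information from Huber [15]. We also adapt Stam's projection argument [16] and the van Trees method [17].

## III. Problem Formulation

### A. Transfer Learning Model

Let $d\ge3$ and $k=d-1$. Let $\nu$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^d$. A task with parameter $\theta\in\mathbb S$ generates samples by
$$x\sim\mathcal N(0,I_d),\qquad \text{Prob}(y\mid x)=\sigma(\beta y\,x\cdot\theta),\quad y\in\{-1,1\},$$
where $\sigma(s)=1/(1+e^{-s})$ and $\beta\in(0,\infty]$ is known. The model of [1] is $\beta=1$, and $\beta=\infty$ means $y=\operatorname{sign}(x\cdot\theta)$. For $\beta<\infty$ and $z\sim\mathcal N(0,1)$, put
$$I=\beta^2\,\mathbb E\,\sigma'(\beta z),\qquad \eta=4I/\beta^2\le1 .$$
Thus $I$ is the Fisher information of one sample in each tangent direction. For $\beta=1$, $I\approx0.2066$ and $\eta\approx0.826$.

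We observe $n=n_T$ samples with parameter $\theta_T$ and an independent set $Z$ of $n_S\ge1$ samples with parameter $\theta_S$. The case $n_S=\infty$ means $Z=\theta_S$.

### B. Minimax Framework

As in [1], the transfer distance is $\rho(a,b)=\angle(a,b)/\pi$. It equals the probability that the two classifiers disagree. The minimax risk, over possibly randomized estimators, is
$$\mathcal R^\Delta=\inf_{\hat\theta}\ \sup_{\rho(\theta_S,\theta_T)\le\Delta}\mathbb E\,\rho(\hat\theta,\theta_T).$$
Let $r_n$ be the minimax risk with $n$ target samples and no source.

**Definition 1.** *(Worth) The worth of the source, in target samples, is*
$$W_n=\frac{r_n-\mathcal R^\Delta}{r_n-r_{n+1}} .$$

For a tangent vector field $g$ on $\mathbb S$, let $\mathcal Lg=-2\operatorname{div}g-|g|^2$. A *rule* is a measurable assignment $z\mapsto g_z$ of vector fields with uniformly bounded $C^2$ norms.

**Definition 2.** *(Transfer information) Given a probability measure $K$ on $[0,1]$, draw a rotation-invariant pair $(\theta_S,\theta_T)$ whose distance has law $K$, and draw $Z$ from $\theta_S$. Set*
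$$J(K)=\sup_{\text{rules }g}\mathbb E\,\mathcal Lg_Z(\theta_T),\qquad J^*(\Delta)=\min_{K([0,\Delta])=1}J(K).$$

Integration by parts shows that $J(K)$ is the trace of the Fisher information that $Z$ carries about $\theta_T$, once $\theta_S$ is averaged out (Section VI-C).

We write $\lambda(\Delta)$ for the first Dirichlet eigenvalue of the Laplacian on a spherical cap of angular radius $\pi\Delta$, with $\lambda(1)=0$.

## IV. Main Results

**Theorem 1.** *Fix $d\ge3$, $\beta$, $n_S\le\infty$ and $0<\Delta\le1$, and let $n\to\infty$.*

*(i) If $\beta<\infty$, then*
$$W_n\longrightarrow W:=\frac{J^*(\Delta)}{kI}.$$
*For any integers $0\le i<W<j$ we eventually have $r_{n+j}<\mathcal R^\Delta<r_{n+i}$. If $n_S=\infty$, then $J^*(\Delta)=4\lambda(\Delta)$.*

*(ii) If $\beta=\infty$, $n_S\ge2$ and $\Delta<1$, then $r_n-\mathcal R^\Delta\asymp n^{-3}$ and $W_n\asymp1/n$. If also $n_S=\infty$, then $r_n-\mathcal R^\Delta\sim4\lambda(\Delta)\gamma_n$ for a sequence $\gamma_n$ that does not depend on $\Delta$.*

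The two cases differ for the following reason. If the target data locate $\theta_T$ to accuracy $\varepsilon$, the source lowers the risk by order $\varepsilon^3$, while one more target sample lowers it by order $\varepsilon/n$. These orders agree for noisy labels, where $\varepsilon=n^{-1/2}$. They do not agree for noiseless labels, where $\varepsilon=1/n$.

To evaluate $W$, define
$$W_0(\rho)=\left[\frac1{\eta\,n_S\cos^2\pi\rho}+\frac{I\tan^2\pi\rho}{k}\right]^{-1},\qquad W_0(1/2)=0 .$$

**Theorem 2.** *Fix $\beta<\infty$ and $0<\Delta\le1$.*

*(a) If $\Delta<1/2$, then*
$$W_0(\Delta)\le W\le(1+o(1))\left[\frac1{n_S\cos^2\pi\Delta}+\frac{I\tan^2\pi\Delta}{k}\right]^{-1},$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $n_S$.*

*(b) If $\Delta=1/2$, then $W\le4/I$, with equality for $n_S=\infty$.*

*(c) If $\Delta>1/2$, then $W\le e^{-cd}$ for some $c=c(\Delta)>0$ and all large $d$.*

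*(d) $W=0$ if and only if either $\Delta=1$, or $n_S=1$ and $\Delta\ge1/2$.*

The large-distance regime of [1] thus splits into three:

- **Acute angles** ($\Delta<1/2$). In high dimension, each source sample is initially worth between $\eta\cos^2\pi\Delta$ and $\cos^2\pi\Delta$ target samples. The total saturates at $(1+o(1))\,d\cot^2(\pi\Delta)/I$.
- **Right angle** ($\Delta=1/2$). Unlimited source data are worth exactly $4/I$ samples in every dimension. For $\beta=1$ this is about $19.4$.
- **Obtuse angles** ($1/2<\Delta<1$). The worth is exponentially small in the dimension. The adversary can neutralize one source sample completely, but cannot neutralize two.

Now suppose that no bound on the distance is known. Call a continuous function $w:[0,1]\to\mathbb R$ *attainable* if some sequence of estimators satisfies, uniformly over all pairs,
$$r_n-\mathbb E\,\rho(\hat\theta,\theta_T)\ge\big(w(\rho(\theta_S,\theta_T))-o(1)\big)(r_n-r_{n+1}).$$
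Negative values of $w$ allow negative transfer.

**Theorem 3.** *Let $\beta<\infty$. Then $w$ is attainable if and only if*
$$kI\int w\,dK\le J(K)\quad\text{for every probability measure }K\text{ on }[0,1].\tag{1}$$
*In particular, the only nonnegative attainable function is zero. On the other hand, for $d\ge4$ and $n_S<\infty$, the function $(1-2/k)^2W_0(\rho)-2/I$ is attainable.*

For $\beta=1$, an estimator that does not know the distance can therefore collect nearly $W_0$ in high dimension, while never losing more than ten target samples.

The constant $W$ also controls the risk for small target samples.

**Theorem 4.** *Let $\beta<\infty$. For all $n_S$, $n_T$, $d\ge3$ and $\Delta>0$,*
$$\pi\mathcal R^\Delta\ge\operatorname{arccot}\frac{1+\sqrt{kI(n_T+W)}}{k-1}.$$
*If $\Delta<1/2$ and $N=n_T+W_0(\Delta)/\eta$, then*
$$\pi\mathcal R^\Delta\le\arctan\sqrt{\frac{k}{\eta IN}}+\frac{2\pi}{\sqrt{\eta IN}} .$$

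Take $\beta=1$ and $n_T>d/800$, as in [1], and fix $0<\Delta<1/2$. Theorem 2(a) gives $N\ge(1-o(1))(n_T+W)$ as $d\to\infty$. Hence, uniformly in both sample sizes,
$$1-o(1)\le\tan(\pi\mathcal R^\Delta)\sqrt{I(n_T+W)/d}\le1.11+o(1).$$

## V. Numerical Illustration

Table I evaluates the lower bound $W_0(\Delta)$ at the dimension and the three distances reported in [1]. The entries are values of the formula in the Gaussian model, and are not measurements on image data.

| $\Delta$ | $n_S=10^3$ | $n_S=10^4$ | $n_S=\infty$ |
|---|---|---|---|
| 0.35 | 160 | 1025 | 2572 |
| 0.41 | 60 | 364 | 836 |
| 0.48 | 3 | 18 | 39 |

TABLE I: $W_0(\Delta)$, rounded, for $d=2048$ and $\beta=1$.

## VI. Proofs

We multiply all risks by $\pi$, so that the loss is the angle. In Sections VI-A to VI-C, $n$ is large and the constants $c,C$ may depend on $d$ and $\beta$. Let $\varepsilon=n^{-1/2}$ if $\beta<\infty$, and $\varepsilon=1/n$ if $\beta=\infty$.

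### A. The Target Posterior

Let $\Pi$ be the posterior given the target sample under the prior $\nu$. Let $m$ minimize $F(a)=\int\angle(a,\theta)\,d\Pi(\theta)$. We break ties equivariantly, by applying a Haar-random orthogonal map to the data and undoing it afterwards. Then $m$ is Bayes and has constant risk, so its risk is $r_n$.

An invariant function of the parameter, the data and $m$ has the same law under every $\theta_T$. Its expectation may therefore be computed by first integrating the parameter against $\Pi$.

Write $t=\angle(m,\theta)$, let $u$ be the unit tangent vector at $m$ pointing to $\theta$, and put $Q=\cot t\,(\mathrm{Id}-uu^\top)$. For tangent vectors $a$ with $|a|\le1$,
$$\angle(\exp_m a,\theta)=t-a\cdot u+\tfrac12a^\top Qa+O\big(|a|^{5/2}\sin^{-3/2}t\big).\tag{2}$$
Indeed, along a unit-speed geodesic we have $t''=(1-t'^2)\cot t$, so $|t'''|\le3/\sin^2t$. This proves (2) when $|a|\le\frac12\sin t$. Otherwise the change in angle, the linear term and the quadratic term are each bounded by a multiple of the remainder.

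Since $k\ge2$, the function $\sin^{-3/2}t$ is $\nu$-integrable. As $\Pi$ has a bounded density, $F$ is $C^2$. Along a geodesic with unit velocity $v$,
$$F'=-\int h\,d\Pi,\qquad F''=\int(1-h^2)\cot t\,d\Pi,\qquad h=v\cdot u,\tag{3}$$
where $t$ and $u$ are measured from the current point.

**Lemma 1.** *There are an invariant event $G$ and invariant statistics $\zeta,B\ge1$ such that $\mathrm{Prob}(G^c)=O(\varepsilon^4)$, $\mathbb E\zeta^4=O(1)$, $B$ is bounded in probability, and on $G$:*

*(a) $\int t^4d\Pi\le(\zeta\varepsilon)^4$;*

*(b) $F(a)-F(m)\ge c\min\{s,s^2/(\zeta\varepsilon)\}$ for all $a\in\mathbb S$, where $s=\angle(a,m)$;*

*(c) $d\Pi/d\nu\le B\varepsilon^{-k}$.*

*Proof.* The triangle inequality gives $\angle(a,m)\le F(a)+F(m)\le2F(a)$. In particular $F(a)-F(m)\ge s/2$ when $s\ge4F(m)$. So (b) needs proof only for $s\le4F(m)$.

*Noisy labels.* Let $\ell$ be the log-likelihood, extended to the unit ball. There,
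$$\beta^2\sum_i\sigma'(\beta|x_i|)x_ix_i^\top\preceq-\nabla^2\ell\preceq\frac{\beta^2}4\sum_ix_ix_i^\top .$$
Fix a small $\delta>0$. By Markov's inequality for fourth moments, with probability $1-O(n^{-2})$ we have $c_1n\preceq-\nabla^2\ell\preceq C_1n$ throughout the ball, and $|\nabla\ell(\theta_T)|\le\delta n$.

In that case a maximizer $\theta^\circ$ of $\ell$ on $\mathbb S$ satisfies $|\theta^\circ-\theta_T|\le2\delta/c_1$. For small $\delta$ it follows that $\nabla\ell(\theta^\circ)=\alpha\theta^\circ$ with $|\alpha|\le c_1n/2$. Since $\theta^\circ\cdot(\theta-\theta^\circ)=-|\theta-\theta^\circ|^2/2$ on $\mathbb S$,
$$-Cn\,\angle(\theta,\theta^\circ)^2\le\ell(\theta)-\ell(\theta^\circ)\le-cn\,\angle(\theta,\theta^\circ)^2\qquad(\theta\in\mathbb S).$$
Let $G$ be the event that some $\theta^\circ$ has this property. On $G$,
$$c\,\varepsilon^{-k}e^{-Cn\angle(\theta,\theta^\circ)^2}\le\frac{d\Pi}{d\nu}\le C\varepsilon^{-k}e^{-cn\angle(\theta,\theta^\circ)^2},$$
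and $\angle(m,\theta^\circ)\le2F(\theta^\circ)\le C\varepsilon$. This gives (a) and (c) with constant $\zeta$ and $B$.

Consider $F''$ in (3) at a point within $C\varepsilon$ of $m$. The region $t\le\varepsilon$ contributes at least $c/\varepsilon$. The region $\varepsilon<t\le\pi/2$ contributes a nonnegative amount, and the rest is exponentially small. Hence $F''\ge c/\varepsilon$, which gives (b).

*Noiseless labels.* Now $\Pi$ is uniform on the convex cell $\mathcal C=\{\theta:y_ix_i\cdot\theta\ge0\text{ for all }i\}$. Let $D$ be its diameter.

Suppose $D>2r$, where $r\le\pi/2$. Then almost surely $\mathcal C$ contains $\theta_T\cos r+v\sin r$ for some unit vector $v\perp\theta_T$. Take $v'$ within $1/4$ of $v$ from a fixed finite net of such unit vectors. This point of $\mathcal C$ would be excluded by any sample for which $a=yx$ satisfies
$$|a_\perp|\le2,\qquad a_\perp\cdot v'\le-1,\qquad a\cdot\theta_T<\tfrac12\sin r,$$
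where $a_\perp$ is the component orthogonal to $\theta_T$. Each sample has this property with probability at least $cr$. Therefore
$$\mathrm{Prob}(D>2r)\le Ce^{-cnr}.\tag{4}$$
Also, $\mathcal C$ contains the cap of radius $\delta/n$ about $\theta_T$ unless $|x_i\cdot\theta_T|\le\delta|x_i|/n$ for some $i$. That event has probability at most $C\delta$.

Take $G=\{D\le1/10\}$, $\zeta=1+2nD$ and $B=1+\varepsilon^k/\nu(\mathcal C)$. Since $F\le D$ on $\mathcal C$, we have $F(m)\le D$ and $t\le2D$ on $\mathcal C$. All claims except (b) follow.

For (b), follow a geodesic from $m$ for length at most $4D$, so that $t\le6D\le0.6$ in (3). Then $\int(1-h^2)d\Pi\le CDF''$. Put $\chi=h-h^3/3$. Because $|\nabla_\theta h|\le1/\sin t$, we have $\int|\nabla\chi|\,d\Pi\le2F''$.

On a Euclidean convex body of diameter $D$, every $\chi\in W^{1,1}$ with mean $\bar\chi$ satisfies $\|\chi-\bar\chi\|_1\le(D/2)\|\nabla\chi\|_1$ [18]. Central projection maps $\mathcal C$ to a convex body with bounded distortion, so $\int|\chi-\bar\chi|\,d\Pi\le CDF''$. Since $|\chi-\frac23h|\le1-h^2$, the same bound holds for $h$, with a larger constant. Consequently
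$$1-F'^2=\int(1-h^2)\,d\Pi+\operatorname{Var}_\Pi h\le CDF''.$$
As $F'(0)=0$, we get $F'(s)\ge\tanh(s/(CD))$. Integrating proves (b). ∎

### B. Expansion of the Gain

On $G$ we have $\int u\,d\Pi=0$. Define
$$M=\int t\,uu^\top d\Pi,\qquad H=\int Q\,d\Pi,\qquad A=H^{-1}M,\qquad\Gamma=\operatorname{tr}(MH^{-1}M),$$
and let $\gamma_n=\mathbb E[\Gamma;G]/(2k)$. Lemma 1 gives $\|M\|\le\zeta\varepsilon$ and $H\succeq c/(\zeta\varepsilon)$. Hence $\|A\|\le C(\zeta\varepsilon)^2$ and $\Gamma\le C(\zeta\varepsilon)^3$.

Let $G_\Lambda=G\cap\{\zeta,B\le\Lambda\}$. On $G_\Lambda$, with constants depending on $\Lambda$,
$$\int\sin^{-3/2}t\,d\Pi\le C\varepsilon^{-3/2},\qquad\int\frac{d\Pi}{\sin t}\le\frac C\varepsilon,\qquad\int\frac{t\,d\Pi}{\sin t}\le C.\tag{5}$$
The first bound follows from Lemma 1(c) by splitting at $\sin t=\varepsilon$. The others follow from it by Hölder's inequality and Lemma 1(a).

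Thus $\|H\|\le C/\varepsilon$ and $\operatorname{tr}M\ge(\int t^{-1}d\Pi)^{-1}\ge c\varepsilon$, so $\Gamma\ge c\varepsilon^3$ on $G_\Lambda$. Together with $\mathbb E\zeta^4=O(1)$ and the tightness of $B$, this gives
$$\gamma_n\asymp\varepsilon^3,\qquad\lim_{\Lambda\to\infty}\limsup_n\mathbb E[\zeta^3;G\setminus G_\Lambda]=0.\tag{6}$$

**Lemma 2.** *If $\Lambda\to\infty$ slowly enough with $n$, the estimator $\hat\theta=\exp_m(1_{G_\Lambda}A\,g(m))$ satisfies*
$$r_n-\mathbb E_\theta\angle(\hat\theta,\theta)=\gamma_n\big(\mathcal Lg(\theta)+o(1)\big),$$
*uniformly over $\theta$ and over $g$ in a given bounded subset of $C^2$.*

*Proof.* First fix $\Lambda$. Identify the tangent spaces at $m$ and $\theta$ by parallel transport along the geodesic joining them. Then $g(m)=g(\theta)-t\,\nabla g(\theta)u+O(t^2)$. By (2) and (5), the gain equals
$$\mathbb E_\theta\Big[u^\top Ag-t\,u^\top A(\nabla g)u-\tfrac12g^\top A^\top QAg\,;\,G_\Lambda\Big]+O(\varepsilon^{7/2}),$$
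where $g$ and $\nabla g$ are now evaluated at the fixed point $\theta$.

The law of the data and $m$ is invariant under orthogonal maps fixing $\theta$. On $G_\Lambda$, therefore, $A^\top u$ has mean zero, and the means of $t\,uu^\top A$ and $A^\top QA$ are multiples of the identity. The traces of these two matrices are invariant, so we may integrate them against $\Pi$. This gives $\operatorname{tr}(AM)=\Gamma$ and $\operatorname{tr}(A^\top HA)=\Gamma$. The gain is thus
$$\frac{\mathbb E[\Gamma;G_\Lambda]}{k}\Big(-\operatorname{div}g-\tfrac12|g|^2\Big)+O(\varepsilon^{7/2}).$$
Now apply (6). ∎

The next lemma shows that no other estimator does better. For a function $f\ge0$ on $\mathbb S$, let
$$Y=\sup_{a\in\mathbb S}\int\big[\angle(m,\theta)-\angle(a,\theta)\big]f(\theta)\,d\Pi(\theta),\qquad\mathcal G_n(f)=\mathbb EY,$$
with the data drawn under the prior $\nu$. Since $m$ has constant risk, every estimator based on the target sample satisfies
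$$\int\big[r_n-\mathbb E_\theta\angle(\hat\theta,\theta)\big]f\,d\nu\le\mathcal G_n(f).\tag{7}$$

**Lemma 3.** *Let $f\ge0$ be $C^2$, and let $f^{1/3}$ be bounded by $L$ and $L$-Lipschitz. Then $\mathcal G_n(f)\le CL^3\gamma_n$ and*
$$\limsup_n\frac{\mathcal G_n(f)}{\gamma_n}\le\int_{f>0}\frac{|\nabla f|^2}{f}\,d\nu .$$

*Proof.* By homogeneity take $L=1$. The event $G^c$ contributes $O(\varepsilon^4)$. On $G$, put $p=f(m)^{1/3}\le1$, so that $f\le(p+t)^3$ and $|f-p^3|\le C(p^2t+t^3)$. Let $C_1\ge1$ be a large constant.

If $p\le C_1\zeta\varepsilon$, then $Y\le\int tf\,d\Pi\le C(\zeta\varepsilon)^4$.

If $p>C_1\zeta\varepsilon$, then $\int|f-p^3|d\Pi\le C_2p^2\zeta\varepsilon$, with $C_2$ independent of $C_1$. By Lemma 1(b), the integral defining $Y$ at distance $s$ from $m$ is at most
$$-cp^3\min\{s,s^2/(\zeta\varepsilon)\}+C_2\,s\,p^2\zeta\varepsilon .$$
For $C_1>C_2/c$, this is negative unless $s\le C(\zeta\varepsilon)^2/p$. In both cases,
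$$Y\le Cp(\zeta\varepsilon)^3+C(\zeta\varepsilon)^4,\tag{8}$$
which proves the first claim.

Fix $\delta>0$ and $\Lambda$. On $G_\Lambda\cap\{p\ge\delta\}$ and for large $n$, only points $\exp_ma$ with $|a|=O(\varepsilon^2)$ matter. Multiply (2) by $f(\theta)=f(m)+t\,u\cdot\nabla f(m)+O(t^2)$ and integrate. Using $\int u\,d\Pi=0$ and (5),
$$Y\le\sup_a\Big[a^\top M\nabla f-\tfrac12f\,a^\top Ha\Big]+O(\varepsilon^{7/2})=\frac{\nabla f^\top MH^{-1}M\nabla f}{2f}+O(\varepsilon^{7/2}),$$
with $f$ and $\nabla f$ evaluated at $m$.

The point $m$ is uniform, and symmetry gives $\mathbb E[MH^{-1}M\,1_{G_\Lambda}\mid m]\preceq2\gamma_n\mathrm{Id}$. So this event contributes at most $\gamma_n\int_{f>0}|\nabla f|^2/f\,d\nu+o(\gamma_n)$. By (6) and (8), the remaining events contribute an arbitrarily small multiple of $\gamma_n$ when $\delta$ is small and $\Lambda$ is large. ∎

### C. Proof of Theorem 1

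*Achievability.* For a rule $g$, let $w_g(\rho)$ be the mean of $\mathcal Lg_Z(\theta_T)$ over the invariant pair at distance $\rho$. It is concave in $g$. It is Lipschitz in $\rho$, as one sees by fixing $\theta_S$ and moving $\theta_T$. Hence $J(K)=\sup_g\int w_g\,dK$ is weakly lower semicontinuous, and the minimum defining $J^*$ exists.

Apply Lemma 2 with the field $g_Z$, after rotating both samples by a common Haar-random orthogonal map, and rotate the output back. Uniformly over all pairs,
$$r_n-\mathbb E\angle(\hat\theta,\theta_T)=\gamma_n\big(w_g(\rho(\theta_S,\theta_T))+o(1)\big).\tag{9}$$

The minimax theorem [19] allows a minimum over a compact convex set and a supremum over a convex set to be exchanged, when the function is continuous and affine in the first variable and concave in the second. It gives $\sup_g\min_{\rho\le\Delta}w_g(\rho)=J^*(\Delta)$. Thus, for all $\beta\le\infty$ and $\Delta\ge0$,
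$$\liminf_n\,(r_n-\mathcal R^\Delta)/\gamma_n\ge J^*(\Delta).\tag{10}$$

*Converse.* Call $K$ *smooth* if the pair has a density $\kappa=\psi^3$ with respect to $\nu\otimes\nu$, where $\psi\ge0$ is smooth. Given $Z$, the density of $\theta_T$ is then $f_Z=\mathbb E[\psi(\theta_S,\cdot)^3\mid Z]$. By Minkowski's inequality, Lemma 3 applies to $f_Z$ with $L$ independent of $Z$.

Integration by parts gives $\int(\mathcal Lg)f\,d\nu=\int(2g\cdot\nabla f-|g|^2f)\,d\nu$. Completing the square, and testing with $g_Z=\nabla f_Z/(f_Z+\delta)$ as $\delta\to0$, we find
$$J(K)=\mathbb E\int_{f_Z>0}|\nabla f_Z|^2/f_Z\,d\nu.\tag{11}$$
Apply (7) conditionally on $Z$, followed by Lemma 3 and Fatou's lemma. Under the prior given by a smooth $K$, every estimator satisfies
$$r_n-\mathbb E\angle(\hat\theta,\theta_T)\le\gamma_n(J(K)+o(1)).\tag{12}$$
This matches (10) whenever $J^*(\Delta)$ is the infimum of $J$ over smooth laws on $[0,\Delta]$. We verify this in two cases.

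*Case $n_S<\infty$ and $\beta<\infty$.* Let $p_\theta(z)=\prod_i\sigma(\beta y_ix_i\cdot\theta)$ and $p_K(z\mid\theta)=\mathbb E[p_{\theta_S}(z)\mid\theta_T=\theta]$. For an orthonormal tangent basis $e_1,\dots,e_k$ at $\theta_T$, put $X_j=e_j\theta_T^\top-\theta_Te_j^\top$. Rotating both parameters by $e^{sX_j}$ shows that $p_K$ is smooth in $\theta$ for every $K$. It also shows that the score $V=\nabla\log p_K(Z\mid\theta_T)$ satisfies
$$V=\mathbb E[V'\mid Z,\theta_T],\qquad V'_j=(X_j\theta_S)\cdot\nabla\log p_{\theta_S}(Z).\tag{13}$$
In particular $|V_j|\le\beta\sum_i|x_i|$.

The argument for (11), now testing with the score restricted to bounded sets of $Z$, gives $J(K)=\mathbb E|V|^2$ for every $K$. By dominated convergence, $J$ is weakly continuous. Smooth laws are dense among the laws on $[0,\Delta]$, so the claim follows.

*Case $n_S=\infty$, any $\beta$.* For $\Delta=1$, take independent parameters, which give $J=0$. For $\Delta<1$, let $\phi$ be the positive first eigenfunction of the cap of radius $\pi\Delta'$ about $\theta_S$, where $\Delta<\Delta'<1$. A smooth field equal to $2\nabla\log\phi$ on the cap of radius $\pi\Delta$ has $\mathcal Lg=4\lambda(\Delta')$ there. Letting $\Delta'\downarrow\Delta$ gives $J^*(\Delta)\ge4\lambda(\Delta)$.

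Conversely, (11) now reads $J(K)=4\int|\nabla\sqrt\kappa|^2d\nu$. Let $\phi$ be the eigenfunction for radius $\pi\Delta$. Take $\psi\propto\phi^{2/3}\chi(\phi/\delta)$, where $\chi\ge0$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. As $\delta\to0$, $\sqrt\kappa$ converges in $H^1$ to the normalized eigenfunction, so $J(K)\to4\lambda(\Delta)$.

In both cases we have proved
$$(r_n-\mathcal R^\Delta)/\gamma_n\to J^*(\Delta).\tag{14}$$

*Part (i).* With $\Delta=0$ and $n_S=j<\infty$, the minimax risk is $r_{n+j}$, and (13) gives $J^*(0)=jkI$. So (10) yields $r_n-r_{n+j}\ge(jkI-o(1))\gamma_n$.

For the reverse inequality, apply (7) and Lemma 3 to $f(\theta)=p_\theta(z)$, with $L\le C(1+\sum_i|x_i|)$. Then sum over the $j$ labels and integrate over their features. Since $L^3$ is integrable, Fatou's lemma applies, and
$$r_n-r_{n+j}\sim jkI\gamma_n.\tag{15}$$
Part (i) follows from (14) and (15).

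Part (ii) needs two more lemmas.

**Lemma 4.** *For every $\beta\le\infty$, if $n_S\ge2$ and $\Delta<1$, then $J^*(\Delta)>0$.*

*Proof.* Suppose $J(K)=0$. Test with $g_z=\pm\delta\varphi(z)v$, where $\varphi$ is bounded and $v$ is a smooth field, and let $\delta\to0$. This gives $\mathbb E[\varphi(Z)\operatorname{div}v(\theta_T)]=0$. Every smooth function of mean zero is a divergence, so $Z$ is independent of $\theta_T$.

We claim that $\theta_S$ is independent of $\theta_T$. This is immediate if $n_S=\infty$. Otherwise, for a unit vector $e$ and the Hermite polynomial $\mathrm{He}_j$,
$$\mathbb E_{\theta_S}[y\,\mathrm{He}_j(x\cdot e)]=a_j(\theta_S\cdot e)^j,\qquad a_j=\mathbb E[\tanh(\beta z/2)\mathrm{He}_j(z)].$$
Here $z\sim\mathcal N(0,1)$, and the hyperbolic tangent is read as $\operatorname{sign}z$ when $\beta=\infty$. This function is odd and is not a polynomial, so $a_j\ne0$ for infinitely many odd $j$. The product of two such statistics, from two samples, has mean $a_j^2(\theta_S\cdot e)^{2j}$.

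The powers $(\theta\cdot e)^l$ span the homogeneous polynomials of degree $l$. On $\mathbb S$, these include the homogeneous polynomials of degrees $l-2,l-4,\dots$. Hence $\mathbb E[P(\theta_S)\mid\theta_T]$ is constant for every polynomial $P$, which proves the claim. The support of $K$ is therefore all of $[0,1]$. Since the minimum defining $J^*(\Delta)$ is attained, it is positive. ∎

**Lemma 5.** *If $\beta=\infty$, then $r_n-r_{n+1}\asymp n^{-2}$.*

*Proof.* Both risks are Bayes risks under $\nu$. A new sample $(x,y)$ changes the posterior only if $x^\perp$ meets $\mathcal C$, which has conditional probability at most $CD$. It then gains at most $F(m)\le D$. The upper bound follows from (4).

For the lower bound, fix $\Lambda$ with $\mathrm{Prob}(G_\Lambda)\ge1/2$. On $G_\Lambda$, the posterior is supported in $\{t\le\Lambda\varepsilon\}$ and has density at most $\Lambda\varepsilon^{-k}$. For every unit tangent vector $v$ at $m$ and every $\delta>0$, it follows that $\Pi(|v\cdot\theta|\le\delta\varepsilon)\le C\delta$. Outside this slab, $|v\cdot u|\ge\delta/\Lambda$. Hence $\int|v\cdot u|\,d\Pi\ge c_1$ for some constant $c_1>0$.

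With probability at least $c\delta\varepsilon$, the new feature satisfies $|x\cdot m|\le\delta\varepsilon|x|$. Let $v$ be the direction of its tangential part at $m$. Then $y=\operatorname{sign}(v\cdot u)$ unless $|v\cdot\theta|\le2\delta\varepsilon$. For a small fixed $\delta$, this gives $\int y\,(v\cdot u)\,d\Pi\ge c_1/2$.

By (2) and (5), replacing $m$ by $\exp_m(\delta'\varepsilon yv)$ gains at least $(c_1\delta'/2-C\delta'^2)\varepsilon$. This is at least $c\varepsilon$ for a small fixed $\delta'$. The total gain is therefore at least $c\varepsilon^2$. ∎

*Part (ii).* An estimator that knows $\theta_S$ can simulate any source sample. Thus (14) for $n_S=\infty$ gives $r_n-\mathcal R^\Delta=O(\gamma_n)$ for every $n_S$. The matching lower bound follows from (10) and Lemma 4. Now (6) and Lemma 5 give the stated orders, and (14) gives the last assertion. ∎

### D. Proof of Theorem 2

*Part (a), lower bound.* Let $b=\sum_iy_ix_i$, summed over the source sample, and let $P$ be the projection onto $\theta_T^\perp$. Gaussian integration by parts gives $\mathbb E[yx]=\mu\theta_S$ with $\mu=2I/\beta$, so $\mu^2=\eta I$. At distance $\rho$,
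$$\mathbb E\,b\cdot\theta_T=n_S\mu\cos\pi\rho,\qquad\mathbb E|Pb|^2\le n_Sk+n_S^2\mu^2\sin^2\pi\rho.\tag{16}$$
The field $g=\omega Pb$ has $\mathcal Lg=2k\omega\,b\cdot\theta_T-\omega^2|Pb|^2$. It may be used in Definition 2, by truncating $b$ and passing to the limit.

For $\omega\ge0$, the resulting lower bound on $w_g$ over $[0,\Delta]$ is smallest at $\rho=\Delta$. Optimizing $\omega$ gives $J^*(\Delta)\ge kIW_0(\Delta)$. For $n_S=\infty$, use $b=\theta_S$.

*Part (a), upper bound.* Let $K$ be smooth. Besides (13), we have $V=\mathbb E[V''\mid Z,\theta_T]$ with $V''=\nabla_{\theta_T}\log\kappa$. The vectors $V'$ and $V''$ are uncorrelated, because $V'$ has mean zero given both parameters. So for every real $\alpha$,
$$J(K)\le\alpha^2\,\mathbb E|V'|^2+(1-\alpha)^2\,\mathbb E|V''|^2 .$$
Minimizing over $\alpha$ gives
$$\frac1{J(K)}\ge\frac1{\mathbb E|V'|^2}+\frac1{\mathbb E|V''|^2}.$$
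If $n_S=\infty$, this holds with the first term omitted, by (11).

Let the angle $t$ between the parameters have density $\omega(t)^2$. Here $\omega$ is the cube of a smooth bump supported in $[\pi\Delta-\delta,\pi\Delta]$, chosen independently of $d$. Then $\kappa\propto\omega^2/\sin^{k-1}t$. Also $\sum_j|X_j\theta_S|^2=k\cos^2t+\sin^2t$. Hence
$$\mathbb E|V'|^2\le n_SI\big(k\cos^2(\pi\Delta-\delta)+1\big),$$
$$\mathbb E|V''|^2=\int\big(2\omega'-(k-1)\omega\cot t\big)^2dt\le\big(k\cot(\pi\Delta-\delta)+2\|\omega'\|_2\big)^2 .$$
Let $d\to\infty$ and then $\delta\to0$.

*Parts (b) and (c).* By simulation of the source sample, $W\le4\lambda(\Delta)/(kI)$, with equality for $n_S=\infty$. The first eigenfunction of a hemisphere is $\cos t$, with eigenvalue $k$. This proves (b).

For (c), take the radial test function that equals $1$ up to angle $\pi(\Delta+1/2)/2$ and decreases linearly to $0$ at $\pi\Delta$. Its squared $L^2$ norm is at least $1/2$. Its gradient is bounded and, by concentration of measure, is supported on a set of measure at most $e^{-cd}$. Its Rayleigh quotient gives (c).

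*Part (d).* If $\Delta=1$, take independent parameters. If $n_S=1$ and $\Delta\ge1/2$, let $K$ be the point mass at $1/2$. The law of $\theta_S$ given $\theta_T$ is then invariant under negation, so the source label is a fair coin given $x$ and $\theta_T$. In both cases $J(K)=0$. Positivity in all other cases follows from (a) and Lemma 4. ∎

### E. Proof of Theorem 3

If (1) holds, the minimax theorem gives $\sup_g\min_\rho(w_g-kIw)\ge0$. Attainability follows from (9), (15) and a diagonal choice of rules.

Conversely, let $w$ be attainable. By (12) and (15), condition (1) holds for smooth $K$. For general $K$, replace $\theta_T$ by $O\theta_T$, where the independent rotation $O$ is drawn from the heat kernel of $SO(d)$. The new pair is invariant and has a smooth positive density, so its distance law $K'$ is smooth.

For each fixed $O$, the map $\theta\mapsto O^{-1}g_z(O\theta)$ is again a rule. Hence $J(K')\le J(K)$. As the time parameter of the heat kernel tends to zero, $K'\to K$ weakly, which proves (1).

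Independent parameters give a law $K$ with full support and $J(K)=0$. So a nonnegative attainable $w$ vanishes.

For the last claim we use a spherical analogue of Stein shrinkage. If $t$ is the angle to a fixed point and $g=-q(t)\nabla t$, then
$$-\operatorname{div}g=q'+(k-1)q\cot t.\tag{17}$$
Take the point $b/|b|$ and $q=(k-2)\chi\cot t$, where $\chi=\sin^2t/(\sin^2t+\delta)$. For each $\delta>0$ this defines a rule. Since $\chi'\cot t\ge0$ and $0\le\chi\le1$,
$$\mathcal Lg\ge(k-2)^2\chi\cot^2t-2(k-2).$$
Letting $\delta\downarrow0$ gives $J(K)\ge(k-2)^2\,\mathbb E\cot^2t-2k$. By the Cauchy–Schwarz inequality and (16), at distance $\rho$,
$$\mathbb E\cot^2t=\mathbb E\frac{(b\cdot\theta_T)^2}{|Pb|^2}\ge\frac{(\mathbb E\,b\cdot\theta_T)^2}{\mathbb E|Pb|^2}\ge\frac{I\,W_0(\rho)}k .$$
Thus $(1-2/k)^2W_0-2/I$ satisfies (1). ∎

### F. Proof of Theorem 4

*Lower bound.* Use the prior given by a smooth $K$ on $[0,\Delta]$. The source and target scores for $\theta_T$ are uncorrelated, so the full score has second moment $J(K)+n_TkI$.

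Given any estimator, let $t=\angle(\hat\theta,\theta_T)$ and $g=-q(t)\nabla t$, where $q=1$ on $[0,\pi/2]$ and $q=\sin t$ beyond. Then $|g|\le1$, and $g\in W^{1,1}$ because $k\ge2$. Integration by parts and the Cauchy–Schwarz inequality give
$$-\mathbb E\operatorname{div}g\le\sqrt{J(K)+n_TkI}.$$
By (17), $-\operatorname{div}g\ge(k-1)h(t)-1$, where $h=\cot$ on $(0,\pi/2]$ and $h=\cos$ on $[\pi/2,\pi]$. The function $h$ is convex and decreasing, so Jensen's inequality yields
$$\mathbb E\,t\ge\operatorname{arccot}\frac{1+\sqrt{J(K)+n_TkI}}{k-1}.$$
Finally, let $J(K)\to kIW$, as Section VI-C permits.

*Upper bound.* It suffices to treat $n_S<\infty$, since the infinite case follows by simulation and a limit. Let $b_T=\sum_iy_ix_i$, summed over the target sample. Estimate $\theta_T$ by the direction of
$$\tilde b=b_T+\omega b,\qquad\omega=\frac{\cos\pi\Delta}{1+n_S\mu^2\sin^2(\pi\Delta)/k}.$$
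Then $N=n_T+\omega n_S\cos\pi\Delta$. Put $U=\tilde b\cdot\theta_T$. For every $\rho\le\Delta$, (16) and independence give
$$\mathbb EU\ge\mu N,\qquad\operatorname{Var}U\le n_T+\omega^2n_S\le N,\qquad\mathbb E|P\tilde b|^2\le kN.$$
For fixed $|P\tilde b|$, the angle is decreasing in $U$ and is at most $\pi$. On $U\ge\mu N/2$, its derivative in $U$ has absolute value at most $1/(\mu N)$. Therefore
$$\angle(\tilde b,\theta_T)\le\arctan\frac{|P\tilde b|}{\mu N}+\frac{2\pi(\mu N-U)_+}{\mu N}.$$
Take expectations, and use the concavity of $\arctan$ and $\mu^2=\eta I$. ∎
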